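# Robust Sampled Dynamic Average Consensus for Anonymous Agents: Lipschitz Protocols Are Order-Optimal at Small Diameter, Differentiable Ones Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately identical deterministic agents without identifiers can track the average of their reference signals, with one exchange of messages per sampling period. The agents share a round counter and know that their bidirectional network has at most $N$ nodes and diameter at most $D$. The gain of a protocol is the worst-case ratio, starting from rest, of its tracking error to the per-round change of the references. We construct an edge-based protocol with globally Lipschitz update maps and gain $O(D\log N/\log\log N)$. It uses a constant number of real variables per link, converges from every initial state, and has zero steady-state error for constant references. For $3\le D\le N^{1-\kappa}$ with $\kappa>0$ fixed, no protocol has a gain of smaller order, even with discontinuous updates and unrestricted memory and messages. In contrast, the best gain of a differentiable protocol is $\Theta(N)$ for every $D\ge3$. The same orders hold for the steady-state error of continuous protocols that forget past references.

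## I. Introduction

Formation control, sensor fusion and distributed optimization often require each agent of a network to know the average of signals measured throughout the network. When the signals vary in time, this is the dynamic average consensus (DAC) problem [2]. The usual DAC protocols are anonymous: all agents run the same deterministic rule, with no identifiers and no leader.

Linear DAC protocols track signals of bounded rate with a bounded error [2], [3]. However, their error bounds depend on the algebraic connectivity, which can be very small even when the diameter is small. Switching protocols track exactly in continuous time [4]–[6], and edge states make them robust to agents joining and leaving [5]. When sampled, however, they chatter and are no longer exact.

Gudeta, Karimoddini and Davoodi [1] address this by replacing the switching function with $\tanh$, and they compare the two designs at a common sampling period. Their first algorithm has a bounded error. Their second is stated to be exact when $\alpha I=\mathcal L^+$, where $\mathcal L=\mathcal B\mathcal B^{\mathrm T}$ is the Laplacian. This condition cannot hold, since $\mathcal L^+$ is singular and nonzero. The weaker identity that their proof needs, $\mathcal B^{\mathrm T}(\alpha I-\mathcal L^+)=0$, gives $\alpha\mathcal L=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ on $n$ nodes and so forces a complete graph. Their underlying question therefore remains: at a given sampling period, how much accuracy is lost by forbidding switching?

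The closest results concern constant signals. Olshevsky and Tsitsiklis [7] show that differentiable rules with one state per agent need $\Omega(N^2)$ rounds on a path. They ask what changes if the rule is only continuous, or has more memory. Olshevsky [8] reduces the error by a constant factor every $O(N)$ rounds with a linear rule, and bounds linear in $N$ are known even for anonymous dynamic networks [9]. These bounds do not improve with the diameter. Hendrickx [10] shows that views of depth $O(D\log(N/D))$ suffice to distinguish anonymous nodes, which is tight [11]. That result compares entire views for equality, and so provides neither continuous updates nor short messages. With identifiers or randomness, one can instead use a spanning tree; see the discussion in [8].

In this paper, we answer the question for anonymous agents with a common round counter. For $3\le D\le N^{1-\kappa}$ with $\kappa>0$ fixed, the best worst-case gains are as follows.

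| Update maps | Best gain |
|---|---|
| arbitrary | $\Theta(D\log N/\log\log N)$ |
| globally Lipschitz | $\Theta(D\log N/\log\log N)$ |
| differentiable | $\Theta(N)$ |

Thus continuity costs only a constant factor, whereas at diameter three differentiability makes the gain exponentially larger. The last lower bound covers linear protocols and sampled $\tanh$ protocols with any tuning and any number of added states.

Compared to [8], our Lipschitz protocol replaces the time scale $N$ by $D\log N/\log\log N$. Compared to [11], our general lower bound must hide a constant difference between two averages, and this changes the order of the answer. We borrow edge states from [1], [5] and flow updating [12], pairs of masses from push-sum [13], graph coverings from [14], linearization from [7], and the polynomial method from [15], [16]. Our general lower bound uses the slow release of hidden symbols found in [11], and is similar in spirit to the locality bounds of [17].

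## II. Mathematical preliminaries and problem formulation

Let $\mathcal G$ be a simple connected bidirectional graph with $n$ agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and numbers its links arbitrarily by *ports* $1,\dots,d_i$. The graph distance is $d(i,j)$. The class $\mathbb G(N,D)$ consists of all such graphs with $n\le N$ and diameter at most $D$. We assume $N\ge16$ and $D\ge 1$, and write $\Lambda=\ln N/\ln\ln N$.

For $x\in\mathbb R^n$, let $\bar x$ be its average, let $x^*=\max_i x_i$, and let
$$\sigma(x)^2=\frac1n\sum_i(x_i-\bar x)^2 .$$
The symbol $\odot$ denotes the entrywise product, quotients of vectors are entrywise, and $t_+=\max(t,0)$. A *flow* is a family $F_{ij}=-F_{ji}$ indexed by adjacent pairs. We write $(\mathcal BF)_i=\sum_{j\in\mathcal N_i}F_{ij}$, so that $\mathbf 1^{\mathrm T}\mathcal BF=0$.

We need two standard facts.

**Lemma 1** (Nisan and Szegedy [15]). *Let $p$ be a real polynomial in $\beta$ variables. If $|p(\mathbf 1)-1|\le1/3$ and $|p(e)|\le1/3$ for every other $e\in\{-1,1\}^\beta$, then $\deg p\ge\sqrt{\beta/6}$.*

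**Lemma 2.** *For a convex function $\varphi$ and vectors $0\le m\le s\le2m$, let*
$$I_\varphi(m,s)=\frac1n\sum_{i:\,m_i>0}m_i\,\varphi(s_i/m_i).$$
*Then $I_\varphi$ is convex in $(m,s)$, and $I_\varphi(Z^{\mathrm T}m,Z^{\mathrm T}s)\le I_\varphi(m,s)$ for every row-stochastic $Z$.*

*Proof.* Apply Jensen's inequality at each node and sum. ∎

Time is counted in rounds $t=0,1,\dots$. Agent $i$ has a reference $z_i(t)\in\mathbb R$ and a state vector $\xi_i(t)$. A *protocol* consists of local maps that compute:

- an estimate $\gamma_i(t)$ and one message vector per port, from $\xi_i(t)$ and $z_i(t)$;
- the state $\xi_i(t+1)$, from $\xi_i(t)$, $z_i(t)$ and the messages received, listed by port.

The maps may depend on $N$, $D$, $t$ and $d_i$, but on nothing else about the agent or the graph. States and messages may have any finite dimension. A protocol is *continuous*, *Lipschitz* or *differentiable* if all its local maps are so on their whole Euclidean domains.

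The references are *$\psi$-slow* if $|z_i(t+1)-z_i(t)|\le\psi$ for all $i$ and $t$. For sampled signals, $\psi$ is the sampling period times a bound on the derivatives. The *gain* $\Gamma\in[0,\infty]$ is the least number such that
$$|\gamma_i(t)-\bar z(t)|\le\Gamma\psi \tag{1}$$
for all $\mathcal G\in\mathbb G(N,D)$, all $i$ and $t$, all $\psi>0$, and all $\psi$-slow references, when $z(0)=0$ and $\xi(0)=0$. The *steady-state gain* $\Gamma_\infty\le\Gamma$ is defined in the same way, with $\limsup_{t\to\infty}$ on the left of (1).

Our lower bounds on $\Gamma_\infty$ use a stability property. A protocol with period $P$ in $t$ is *forgetful* if the following hold on each graph of the class:

1. Whenever $\xi(0)=0$ and the references vanish from some time on, $\xi(kP)$ converges as $k\to\infty$.
2. All limits obtained in this way, used as initial states, produce the same estimates for all references.

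The lower bounds on $\Gamma$ do not need this property.

**Problem 1.** Find the least order of $\Gamma$ among arbitrary, continuous and differentiable protocols. Attain it with protocols that converge from every initial state and have zero steady-state error for constant references.

## III. Proposed robust DAC

We first reduce tracking to a task with constant inputs. We then solve that task by a Lipschitz algorithm and by a smooth one.

### A. Edge-based structure

An *averaging routine* is a local computation of $S$ rounds on inputs $x_i$. It gives agent $i$ a number $y_i$ and the entries $F_{ij}$ of a flow such that, on every graph of the class,
$$\sigma(x+\mathcal BF)\le\tfrac12\sigma(x),\qquad |y_i-\bar x|\le\sigma(x),\qquad |F_{ij}|\le C\sigma(x). \tag{2}$$
Here $C$ may depend on $N$ and $D$.

Given a routine, set $P=S+1$. Agent $i$ stores $\gamma_i$ and one edge state $\eta_{ij}$ per port. In round $kP$, neighbors exchange their edge states and set
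$$\eta_{ij}\leftarrow\tfrac12(\eta_{ij}-\eta_{ji}),\qquad x_i^{(k)}=z_i(kP)+\sum_{j\in\mathcal N_i}\eta_{ij}. \tag{3}$$
They then initialize the routine and run it on $x^{(k)}$. In its last round they set
$$\eta_{ij}\leftarrow\eta_{ij}+F_{ij},\qquad\gamma_i\leftarrow y_i, \tag{4}$$
and clear all other variables.

**Lemma 3.** *The protocol (3)–(4) is forgetful and has $\Gamma\le4P$. Suppose the references are $\psi$-slow and are measured with errors of size at most $\nu$. Then, from every initial state and for $(k+1)P\le t<(k+2)P$,*
$$|\gamma_i(t)-\bar z(t)|\le2^{-k}\sigma(x^{(0)})+4P\psi+5\nu. \tag{5}$$

*Proof.* After the first use of (3), $\eta$ is a flow and remains one. Hence $x^{(k)}$ has the same average as the measurements at time $kP$. Moreover, $x^{(k+1)}$ equals $x^{(k)}+\mathcal BF$ plus the change in the measurements. Therefore
$$\sigma(x^{(k+1)})\le\tfrac12\sigma(x^{(k)})+P\psi+2\nu, \tag{6}$$
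and $\sigma(x^{(k)})\le2^{-k}\sigma(x^{(0)})+2P\psi+4\nu$. On the stated interval, (2) bounds the error by $\sigma(x^{(k)})+\nu+2P\psi$. This proves (5).

From rest and without noise, $x^{(0)}=0$ and the error before time $P$ is at most $P\psi$. Thus $\Gamma\le4P$.

If the references eventually vanish, then $x^{(k)}\to0$ geometrically. By (2), $\gamma\to0$ and the increments of $\eta$ are summable. So $\eta$ converges to a flow with $\mathcal B\eta=0$. A flow affects the estimates only through $\mathcal B\eta$, which proves forgetfulness. ∎

Since the initial state is arbitrary, the protocol recovers when agents or links join or leave. The bound (5) restarts at the next multiple of $P$ on every component that belongs to $\mathbb G(N,D)$. A joining agent needs to know the round number modulo $P$.

### B. Robust DAC algorithm I

This algorithm moves mass toward the nodes that already hold the most. We will show that each such move either mixes the values or greatly increases the largest mass. The second outcome cannot occur often, because the total mass is at most $N$.

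Let $T$ be the least positive integer satisfying the inequality below, and define $K_0$ and $\epsilon>0$ by
$$K_0=48N^{2/T},\qquad T\ge180K_0\ln(720K_0),\qquad 8\epsilon^2=\frac1{1440K_0N}. \tag{7}$$
Such a $T$ exists, since $K_0$ decreases with $T$. The choice $T=\lceil4\Lambda\rceil$ gives $K_0\le48\sqrt{\ln N}$ and satisfies the inequality for large $N$. Hence $T=O(\Lambda)$. Also $\epsilon\le1/2$.

For a positive vector $a$, define
$$\phi_i=\max_j\Big(\frac{D\,a_j}{\epsilon\,a^*}-d(i,j)\Big).$$
Set $g_{ij}=(2(\phi_j-\phi_i)-1)_+$ for $j\in\mathcal N_i$, and $g_{ij}=0$ otherwise. Then put
$$A_{ij}=\frac{g_{ij}}{\max(1,\sum_l g_{il})},\qquad b=\mathbf 1-A\mathbf 1,\qquad \Pi_a=(I-A)^{-1}\operatorname{diag}(b). \tag{8}$$
Agent $i$ forwards the fraction $A_{ij}$ of its mass to $j$ and keeps the fraction $b_i$. The matrix $\Pi_a$ records where the mass stops.

**Lemma 4.** *The following hold.*

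1. *$A^{2D}=0$, and $\Pi_a$ is row-stochastic.*
2. *If $b_i>0$, then $a_i\ge(1-\epsilon)a^*$.*
3. *For any vectors $p$ and $w$, the agents can compute $\Pi_a^{\mathrm T}p$, $\Pi_aw$, and a flow $F$ with*
$$\mathcal BF=p\odot\Pi_aw-w\odot\Pi_a^{\mathrm T}p, \tag{9}$$
*in $O(D)$ rounds with $O(1)$ variables per link.*

*Proof.* The values of $\phi$ at neighbors differ by at most one, so its range has length at most $D$. If $A_{ij}>0$, then $\phi_j>\phi_i+1/2$. Hence $A^{2D}=0$ and $\Pi_a\ge0$. Since $(I-A)\mathbf 1=b$, we have $\Pi_a\mathbf 1=\mathbf 1$.

Suppose the maximum defining $\phi_i$ is attained at some $j\ne i$. The next node $l$ on a shortest path to $j$ has $\phi_l\ge\phi_i+1$, so $g_{il}\ge1$ and $b_i=0$. Thus $b_i>0$ implies
$$\frac{Da_i}{\epsilon a^*}=\phi_i\ge\frac D\epsilon-D,$$
which is part 2.

Max-consensus gives $a^*$ in $D$ rounds. Starting from $Da_i/(\epsilon a^*)$, another $D$ rounds of $\phi_i\leftarrow\max(\phi_i,\max_{j\in\mathcal N_i}\phi_j-1)$ give $\phi$. By nilpotence, $2D$ local iterations solve
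$$u=p+A^{\mathrm T}u,\qquad \hat w=b\odot w+A\hat w.$$
Then $\Pi_a^{\mathrm T}p=b\odot u$ and $\Pi_aw=\hat w$. Finally, $F_{ij}=u_iA_{ij}\hat w_j-u_jA_{ji}\hat w_i$ is a flow, and
$$(\mathcal BF)_i=u_i(\hat w_i-b_iw_i)-(u_i-p_i)\hat w_i=p_i\hat w_i-w_ib_iu_i.\qquad∎$$

We first describe the routine for *normalized* inputs, those with $\min_i x_i=1$ and $\max_i x_i=2$. Start with $a=\mathbf 1$ and a common estimate $y=1$. One *phase* computes
$$\begin{aligned}
Q&=\tfrac12(I+\Pi_a), & m&=Q^{\mathrm T}\mathbf 1, & s&=Q^{\mathrm T}x,\\
R&=\tfrac13(I+\Pi_m+\Pi_s), & m'&=R^{\mathrm T}m, & s'&=R^{\mathrm T}s,\\
x'&=QR\,(s'/m'), & K&=(m')^*/m^*, & c&=s^*/m^*,
\end{aligned} \tag{10}$$
and then updates
$$x\leftarrow x',\qquad a\leftarrow m',\qquad y\leftarrow y+\min\{1,(2-K/K_0)_+\}\,(c-y). \tag{11}$$
The routine runs $2T$ phases.

By induction, every phase has $x,x'\in[1,2]^n$, $m\le s\le2m$, $m\ge\frac12\mathbf 1$ and $m'\ge m/3$. In particular, $K\ge1/3$ and $1\le c\le2$. Both $m$ and $m'$ have sum $n$.

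With $w=s'/m'$, we have
$$x'-x=(s-x)+(s'-s)+(m\odot Rw-w\odot m')+(QRw-m\odot Rw).$$
Each bracket is a linear combination of expressions of the form (9); for the first two, take the second vector in (9) to be $\mathbf 1$. So the agents can compute a flow whose image under $\mathcal B$ is $x'-x$. They add these flows over the phases to obtain $F$. In particular, the average $\mu=\bar x$ never changes.

The next inequality controls both the mixing and the accuracy of $c$.

**Lemma 5.** *In each phase, $v=\sigma(x)^2$ and $v'=\sigma(x')^2$ satisfy $v'\le v$ and*
$$v+(c-\mu)^2\le90K(v-v')+8\epsilon^2. \tag{12}$$

*Proof.* Let $E$ be the functional of Lemma 2 for the function $(\cdot-\mu)^2$. For $\Pi=\Pi_m$ and $\Pi=\Pi_s$, put
$$\Delta=E(m,s)-E(\Pi^{\mathrm T}m,\Pi^{\mathrm T}s)\ge0,$$
and call the two values $\Delta_m$ and $\Delta_s$. Lemma 2 gives $v=E(\mathbf 1,x)\ge E(m,s)$. Jensen's inequality for the rows of $QR$ gives $v'\le E(m',s')$. By convexity of $E$,
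$$v-v'\ge\big(v-E(m,s)\big)+\tfrac13(\Delta_m+\Delta_s)\ge0. \tag{13}$$

Fix one of the two matrices $\Pi$, with its $A$ and $b$. Define
$$r=s/m,\qquad u=(I-A^{\mathrm T})^{-1}m,\qquad \rho=\big((I-A^{\mathrm T})^{-1}s\big)/u.$$
Then $\Pi^{\mathrm T}m=b\odot u$ and $\Pi^{\mathrm T}s=b\odot u\odot\rho$. The number $\rho_j$ is the mean of $r_j$, with weight $m_j$, and of the $\rho_i$, with weights $u_iA_{ij}$. These weights sum to $u_j$. Keeping one term of the variance about this mean gives
$$m_j(r_j-\mu)^2+\sum_iu_iA_{ij}(\rho_i-\mu)^2\ge u_j(\rho_j-\mu)^2+m_j(r_j-\rho_j)^2.$$
Summing over $j$ and using $\sum_jA_{ij}=1-b_i$, we obtain
$$n\Delta\ge\sum_jm_j(r_j-\rho_j)^2. \tag{14}$$

Now let $b_j>0$, and apply part 2 of Lemma 4.

- For $\Pi_m$, we have $m_j\ge(1-\epsilon)m^*$. Hence $(1-\epsilon)r_j\le c$, and so $r_j\le c+2\epsilon$.
- For $\Pi_s$, we have $s_j\ge(1-\epsilon)s^*$. Hence $r_j\ge(1-\epsilon)c\ge c-2\epsilon$, and $m_j\ge s_j/2\ge m^*/4$.

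In both cases $m_j\ge m^*/4$, so
$$b_ju_j\le3m_j'\le3Km^*\le12Km_j.$$

Define $\varphi_m(t)=(t-c-2\epsilon)_+^2$ and $\varphi_s(t)=(c-2\epsilon-t)_+^2$, and let $\varphi$ be the one that corresponds to $\Pi$. The bounds on $r_j$ give $\varphi(\rho_j)\le(\rho_j-r_j)^2$ whenever $b_j>0$. By (14),
$$I_\varphi(\Pi^{\mathrm T}m,\Pi^{\mathrm T}s)=\frac1n\sum_jb_ju_j\varphi(\rho_j)\le12K\Delta.$$
The function $(t-\mu)^2-\varphi(t)$ is also convex. Applying Lemma 2 to it yields
$$I_\varphi(m,s)\le I_\varphi(\Pi^{\mathrm T}m,\Pi^{\mathrm T}s)+\Delta\le(12K+1)\Delta\le15K\Delta.$$

Finally, $(t-c)^2\le2\varphi_m(t)+2\varphi_s(t)+8\epsilon^2$. Averaging at $t=r_i$ with weights $m_i/n$ gives
$$E(m,s)+(c-\mu)^2\le30K(\Delta_m+\Delta_s)+8\epsilon^2.$$
Add $v-E(m,s)$ to both sides. Since $90K\ge1$, (13) gives (12). ∎

**Lemma 6.** *For a normalized input of variance $v_0$, the routine ends with $\sigma(x)^2\le v_0/4$ and $(y-\mu)^2\le v_0$.*

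*Proof.* After a phase, $a=m'$. At most $2n/(m')^*$ nodes have $a_j\ge a^*/2$. By Lemma 4, the vector $\Pi_a^{\mathrm T}\mathbf 1$ is supported on these nodes and has sum $n$. Its largest entry is therefore at least $(m')^*/2$, so the next phase has
$$m^*_{\rm next}\ge(m')^*/4=Km^*/4.$$
Since $1\le m^*\le N$, any $T$ consecutive phases satisfy $\prod(3K)\le12^TN$.

Call a phase *good* if $K\le K_0$. Every factor $3K$ is at least one, and $(3K_0)^{T/2}=12^TN$. Hence at least half of any $T$ consecutive phases are good.

In a good phase, (12) gives
$$v'-8\epsilon^2\le\Big(1-\frac1{90K_0}\Big)(v-8\epsilon^2),$$
and no phase increases $v$. Normalization gives $v_0\ge1/(2N)$, so $8\epsilon^2\le v_0/(720K_0)$. By (7), from the end of phase $T$ onward,
$$v\le e^{-T/(180K_0)}v_0+8\epsilon^2\le\frac{v_0}{360K_0}.$$
This proves the first claim.

A later phase changes $y$ only if $K<2K_0$. In that case (12) gives
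$$(c-\mu)^2\le180K_0v+8\epsilon^2\le v_0.$$
At least one of the last $T$ phases is good, and it sets $y=c$. The final $y$ is thus a convex combination of values within $\sqrt{v_0}$ of $\mu$. ∎

It remains to treat general inputs. Dividing by their range would create a discontinuity at consensus, so the proof below rescales all the variables instead.

**Theorem 1.** *For all $N\ge16$ and $D\ge1$, there is a forgetful Lipschitz protocol on $\mathbb G(N,D)$ with period $P=O(D\Lambda)$ that satisfies (5). Its gain is $O(D\Lambda)$. Each message consists of $O(1)$ real numbers, and agent $i$ stores $O(d_i+1)$ real numbers. The constants in these orders are absolute, while the Lipschitz constants may depend on $N$ and $D$.*

*Proof.* The normalized routine takes $O(DT)$ rounds. Only $x$, $a$, $y$ and $F$ pass from one phase to the next, so Lemma 4 gives the bounds on messages and storage.

The routine uses sums, products, maxima, minima, and divisions by quantities that are at least $1/6$ in every execution. There are finitely many graphs, and the normalized inputs form a compact set. Hence all variables and messages lie in some interval $[-M,M]$. Replace each divisor by its maximum with $1/6$, and clip all arguments of each local map to $[-M,M]$. No execution changes, and each local map $\Phi$ becomes bounded and globally Lipschitz.

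Define
$$\hat\Phi(\theta,\zeta)=\begin{cases}\theta\,\Phi(\zeta/\theta),&\theta>0,\\0,&\theta\le0.\end{cases}$$
This map is Lipschitz in $\zeta$, uniformly in $\theta$. For $0<\theta'\le\theta$, the clipped versions of $\zeta/\theta$ and $\zeta/\theta'$ differ by at most $M(\theta/\theta'-1)$ in each coordinate. Therefore, in the maximum norm,
$$|\hat\Phi(\theta,\zeta)-\hat\Phi(\theta',\zeta)|\le(\theta-\theta')\big(\sup|\Phi|+M\operatorname{Lip}\Phi\big).$$
Also $|\hat\Phi|\le\theta_+\sup|\Phi|$. Thus $\hat\Phi$ is globally Lipschitz.

For a general input, the agents first compute $\alpha=\min_ix_i$ and $\theta=x^*-\alpha$ in $D$ rounds. They then apply the maps $\hat\Phi$ to the input $x_i-\alpha+\theta$. If $\theta>0$, every variable is $\theta$ times its value in the normalized execution on $1+(x_i-\alpha)/\theta$. The agents return the resulting flow, and the resulting estimate plus $\alpha-\theta$.

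Lemma 6 gives the first two conditions in (2). The third follows from $|F_{ij}|\le M\theta\le M\sqrt{2N}\sigma(x)$. If $\theta=0$, the result is $F=0$ and $y_i=\bar x$, so (2) holds as well. Lemma 3 completes the proof. ∎

### C. Robust DAC algorithm II

A smooth routine follows from standard Chebyshev acceleration, with Metropolis-type weights as in [8]. We include it to show that the differentiable lower bound of Section IV is tight.

Let $L$ be the Laplacian with edge weights $\omega_{ij}=1/(d_i+d_j)$. Starting from $u^{-1}=-x$, $u^0=x$ and $F^{-1}=F^0=0$, iterate
$$\begin{aligned}u^{t+1}&=2u^t-u^{t-1}-4Lu^t,\\ F_{ij}^{t+1}&=2F_{ij}^t-F_{ij}^{t-1}+4\omega_{ij}(u_j^t-u_i^t).\end{aligned} \tag{15}$$
Return $y=u^{3N}/(6N+1)$ and $F=F^{3N}/(6N+1)$. Each message includes the sender's degree. Extending $d\mapsto1/(d_i+d)$ smoothly from $[1,\infty)$ to $\mathbb R$ makes all local maps smooth.

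**Theorem 2.** *With the routine (15), the protocol (3)–(4) is smooth and forgetful, and satisfies (5) with $P=3N+1$. In particular, $\Gamma\le12N+4$.*

*Proof.* By induction, $u^t=(2t+1)x+\mathcal BF^t$. Hence $y=x+\mathcal BF$.

The inequality $\omega_{ij}(x_i-x_j)^2\le x_i^2/d_i+x_j^2/d_j$ shows that the eigenvalues of $L$ lie in $[0,1]$. On an eigenvector with eigenvalue $\sin^2\vartheta>0$, the map $x\mapsto u^t$ multiplies by $\sin((2t+1)\vartheta)/\sin\vartheta$. Thus
$$y^{\mathrm T}Ly\le\frac{n\sigma(x)^2}{(6N+1)^2}.$$

Each node is adjacent to at most three nodes of a shortest path. So the sum of $1/\omega_{ij}$ along that path is at most $6n$. By the Cauchy–Schwarz inequality,
$$(y_i-y_j)^2\le6n\,y^{\mathrm T}Ly\le\sigma(x)^2/6$$
for all $i$ and $j$. This gives the first two conditions in (2). The third holds because $F$ is linear in $x$ and vanishes for constant $x$. Now apply Lemma 3. ∎

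## IV. Performance limits and comparison

We now compare the two algorithms with all other protocols.

Let $H$ be a graph with ports and $W$ a finite set. Assign to each oriented edge a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $W$. The corresponding *lift* has nodes $(u,w)$, and joins $(u,w)$ to $(v,\pi_{uv}w)$ using the ports of the edge $uv$. The *copy* of a state of $H$ gives every node $(u,w)$ the state of $u$. Under zero references, the copy of a trajectory is a trajectory.

Throughout this section, $\Gamma_*$ and the *rest state* $\xi^\circ_{\mathcal G}$ have either of two meanings:

- For an arbitrary protocol, $\Gamma_*=\Gamma$ and $\xi^\circ_{\mathcal G}=0$.
- For a continuous forgetful protocol, $\Gamma_*=\Gamma_\infty$, and $\xi^\circ_{\mathcal G}$ is the limit of $\xi(kP)$ from the zero state under zero references.

In both cases, the rest state of a lift in $\mathbb G(N,D)$ is the copy of $\xi_H^\circ$. Note that $H$ then also belongs to the class.

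**Lemma 7.** *Starting from $\xi^\circ_{\mathcal G}$, every $\psi$-slow reference with $z(0)=0$ produces an error of at most $\Gamma_*\psi$ at all times.*

*Proof.* In the first case, this is the definition. In the second, suppose some such reference produces an error greater than $\Gamma'\psi$ at time $\tau$, where $\Gamma'>\Gamma_\infty$. Follow its first $\tau$ steps by their time reversal. This gives a $\psi$-slow pulse that begins and ends at zero.

Start from the zero state, and alternate intervals of zero reference with this pulse. During each such interval, $\xi(kP)$ approaches a state that produces the same estimates as $\xi^\circ_{\mathcal G}$. By continuity, starting the pulse at a sufficiently late multiple of $P$ again gives an error greater than $\Gamma'\psi$. This happens infinitely often, contradicting the definition of $\Gamma_\infty$. ∎

### A. Arbitrary protocols

**Theorem 3.** *Let $D\ge3$ and let $r\ge1$ be an integer. Put $k=2r+1$ and $q=4k$. If $4Dq^{3k}\le N$, then*
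$$\Gamma_*\ge\frac r2\Big\lfloor\frac D3\Big\rfloor.$$

*Proof.* We build two networks whose averages are far apart but which one agent cannot distinguish for $r\lfloor D/3\rfloor$ rounds.

*Words.* Consider words $w=(w_0,\dots,w_k)$ with $w_0\in\{1,2\}$ and $w_1,\dots,w_k\in\{1,\dots,q\}$. Give the letter $1$ the sign $\chi(1)=-1$, and all other letters the sign $+1$. The sign of a string is the product of the signs of its letters. Let $W_+$ and $W_-$ be the sets of words of sign $+1$ and $-1$.

In each set, $w_1,\dots,w_k$ are free and determine $w_0$. Hence $|W_\pm|=q^k$, and
$$\frac1{q^k}\sum_{w\in W_\pm}\chi(w_0)=\pm\Big(1-\frac2q\Big)^k,\qquad \Big(1-\frac2q\Big)^k\ge\frac12. \tag{16}$$

*Permutations.* Partition the positions into blocks in two ways:
$$\{0,1\},\{2,3\},\dots,\{k-1,k\}\qquad\text{and}\qquad\{0\},\{1,2\},\dots,\{k-2,k-1\},\{k\}.$$
Let $w$ and $w'$ have the same sign. Choose a word $v$ whose prefix $(v_0,\dots,v_j)$ has the sign of the corresponding prefix of $w$ for odd $j$, and of $w'$ for even $j$. Then $v$ and $w$ have equal signs on each block of the first partition. Likewise, $v$ and $w'$ have equal signs on each block of the second.

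Let $g_1$ act separately on each block of the first partition. It exchanges the two strings that $w$ and $v$ have on that block and fixes all other strings. Define $g_2$ in the same way from $v$, $w'$ and the second partition. The permutation $g_{w,w'}=g_2g_1$ preserves $W_+$ and $W_-$ and maps $w$ to $w'$. It also has the following property:

(P) If two words agree in their first $j$ letters, their images agree in their first $j-2$ letters. The same holds for the inverse permutation.

*Graphs.* Put $\ell=\lfloor D/3\rfloor$. Take a complete graph on $12q^{2k}$ vertices, called *terminals*. Replace each edge of a perfect matching by a path of length $\ell$, called an *ear*. This gives a graph $H$, on which we fix any ports.

There are $6q^{2k}$ ears and $2q^{2k}$ ordered pairs $(w,w')$ of equal sign. Assign each pair to three ears. Orient each ear and put its permutation $g_{w,w'}$ on its first edge. Put the identity on all other edges. Let $\mathcal G_\pm$ be the resulting lifts with sets $W_\pm$. Each has $6q^{3k}(\ell+1)\le4Dq^{3k}\le N$ nodes.

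Consider nodes $(u,w)$ and $(u',w')$ of one lift, with $u$ and $u'$ terminals. One of the three ears assigned to $(w,w')$ contains neither $u$ nor $u'$. Going through it joins the two nodes in $\ell+2$ steps. Every node is within $\lfloor\ell/2\rfloor$ of a node over a terminal. The diameter is therefore at most
$$\ell+2+2\lfloor\ell/2\rfloor\le3\ell\le D.$$

*Indistinguishability.* On both graphs, start at rest and apply
$$z_{(u,w)}(t)=\psi t\,\chi(w_0).$$
Fix a terminal $u$ and words $w^\pm\in W_\pm$ that differ only in the last letter. Lift any walk in $H$ from $u$, of length at most $\tau=r\ell$, to walks from $(u,w^+)$ and $(u,w^-)$.

Deleting immediate reversals does not change the lifted endpoints. A walk without such reversals enters at most $r$ ears, counted with repetition, because it must finish one ear before entering the next. By (P), the two final words agree in their first $k-2r=1$ letter. The two endpoints therefore have the same reference.

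Call two agents over the same vertex *$j$-alike* if all corresponding walks of length at most $j$ from them end at equal references. Corresponding neighbors of $j$-alike agents are $(j-1)$-alike, and both rest states are copies of $\xi_H^\circ$. By induction, $j$-alike agents have equal states and estimates up to time $j$.

Thus $(u,w^+)$ and $(u,w^-)$ give the same estimate at time $\tau$. By (16), the two averages then differ by at least $\psi\tau$. One of the errors is at least $\psi\tau/2$, and Lemma 7 gives the result. ∎

### B. Differentiable protocols

**Theorem 4.** *For $D\ge3$, every differentiable protocol has*
$$\Gamma_*\ge\frac{N-12}{21}.$$

*Proof.* Assume $\Gamma_*<\infty$. Let $H$ be the complete graph on $h=\lfloor N/2\rfloor$ vertices. Fix a spanning tree, which leaves $\beta=(h-1)(h-2)/2$ edges outside it. Give these edges signs $e\in\{-1,1\}^\beta$, and give the tree edges the sign $+1$. Let $\mathcal G_e$ be the lift with $W=\{-1,1\}$ and $\pi_{uv}w=e_{uv}w$. It is connected unless $e=\mathbf 1$, in which case it consists of two copies of $H$.

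We first check that a connected $\mathcal G_e$ has diameter at most three. Fix a node $(u,w)$. Relabel the two nodes over each other vertex, where needed, so that all edges at $u$ are positive. Some edge $ab$ is then negative, and $(b,-w)$ is reached in two steps through $(a,w)$. All other nodes $(v,w)$ are reached in one step. For $v\ne b$, the node $(v,-w)$ is adjacent to $(b,w)$ or $(b,-w)$, so it is reached in at most three.

On every $\mathcal G_e$, start from the copy of $\xi_H^\circ$ and apply
$$z_{(u,w)}(t)=\lambda wt,\qquad\lambda\in\mathbb R.$$
At $\lambda=0$, the trajectory is the copy of a trajectory of $H$. The Jacobians of the local maps along it are therefore independent of $w$ and $e$. By the chain rule and induction, the derivative of $\xi_{(u,w)}(t)$ at $\lambda=0$ equals $w\zeta_u(t)$, where $\zeta_u(0)=0$ and
$$\zeta_u(t+1)=J_u(t)\zeta_u(t)+f_u(t)+\sum_{v\in\mathcal N_u}e_{uv}\big(J_{uv}(t)\zeta_v(t)+f_{uv}(t)\big).$$
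The matrices $J$ and vectors $f$ do not depend on $e$. Hence the entries of $\zeta_u(t)$ are polynomials in $e$ of degree at most $t$.

Let $\tau=\lfloor3\Gamma_*\rfloor+1$ and fix $u$. The derivative $p(e)$ of $\gamma_{(u,1)}(\tau)$ at $\lambda=0$ is a polynomial of degree at most $\tau$. Lemma 7 bounds it in two ways.

- If $e\ne\mathbf 1$, the graph is in $\mathbb G(N,D)$ and its average is zero. So $|\gamma_{(u,1)}(\tau)|\le\Gamma_*|\lambda|$, and $|p(e)|\le\Gamma_*$.
- If $e=\mathbf 1$, the agent lies in a copy of $H$ whose references all equal $\lambda t$. So $|p(\mathbf 1)-\tau|\le\Gamma_*$.

Lemma 1 applies to $p/\tau$. Since $\beta\ge(N-5)^2/8$, it gives
$$3\Gamma_*+1\ge\tau\ge\sqrt{\beta/6}\ge(N-5)/7.\qquad∎$$

### C. Comparison

**Theorem 5.** *Fix $\kappa\in(0,1)$. Let $N$ be sufficiently large and let $3\le D\le N^{1-\kappa}$. With constants depending only on $\kappa$:*

1. *The infimum of $\Gamma$ is $\Theta(D\Lambda)$ over all protocols, and also over Lipschitz protocols. It is $\Theta(N)$ over differentiable protocols.*
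2. *The infimum of $\Gamma_\infty$ is $\Theta(D\Lambda)$ over continuous forgetful protocols. It is $\Theta(N)$ over differentiable forgetful protocols.*

*The statements about differentiable protocols hold for all $D\ge3$.*

*Proof.* Theorems 1 and 2 give the upper bounds, and Theorem 4 gives the differentiable lower bounds. Let $k$ be the largest odd integer with $4(4k)^{3k}\le N^\kappa$. Then $k\sim\kappa\Lambda/3$, and Theorem 3 applies. Since $\lfloor D/3\rfloor\ge D/5$, it gives the remaining bounds. ∎

**Remark 1.** The separation persists at maximum degree three. In the proof of Theorem 4, let $H$ consist of two complete binary trees of depth $j$ whose leaves are joined by a matching. Then $H$ has $\Theta(2^j)$ nodes and $\beta=2^j-1$. Its connected double lifts have diameter at most $3\operatorname{diam}H+1$: make a shortest-path tree positive and cross one negative edge. So on graphs of degree at most three and diameter $O(\log N)$, differentiable protocols have gain $\Omega(\sqrt N)$. Algorithm I has gain $O(\log^2N/\log\log N)$ on these graphs.

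**Remark 2.** Theorem 4 uses the requirement that the error stay proportional to $\psi$ as $\psi\to0$. It does not apply if a fixed additive error is accepted. Indeed, smoothing the Lipschitz maps of Algorithm I with a narrow kernel adds an arbitrarily small term to (6) and to the estimates. For every $\varepsilon_0>0$, this gives a smooth protocol whose error from rest is at most $4P\psi+\varepsilon_0$.

## V. Conclusion

We determined the best order of the tracking gain in sampled DAC for anonymous agents with a common round counter, on bidirectional networks with $3\le D\le N^{1-\kappa}$. An edge-based Lipschitz protocol attains the optimal order $D\log N/\log\log N$, so switching offers no improvement in order. Differentiable protocols cannot do better than order $N$, whatever their memory and message size.

The results concern orders of growth. The constants in (7) are large, and we do not propose them as a practical tuning. Remaining questions include the exact order when $D=N^{1-o(1)}$, and whether a Lipschitz protocol can attain the optimal gain without knowing $N$ and $D$.
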